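# Maximum Frequency Selection with Two Bootstrap Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum frequency (MF) procedure of Liu and Rao, and its prediction-weighted version (WMF), select a model by counting how often it recurs at its own dimension on $B$ bootstrapped adaptive LASSO paths. Their justification lets $B\to\infty$. We ask how large $B$ has to be. For normal errors, an arbitrary well-conditioned design and a diverging number of noise variables, we prove that $B=2$ makes the WMF procedure selection consistent for every weight exponent $\gamma>0$. The MF procedure has a phase transition. It is consistent with $B=2$ when $\gamma\le1$, while no fixed $B$ suffices when $\gamma>1$. In the latter case, even under an orthogonal design, it keeps all variables but one with an explicit limiting probability of at least $(1-1/\gamma)B^{-1/\gamma}$. Truncating the adaptive weights removes the transition. The results rest on an anti-concentration theorem for the supports along a whole LASSO path.

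## 1 Introduction

Suppose the data follow the linear model
$$y=X\beta_0+\varepsilon, \tag{1.1}$$
where $X$ is a fixed $n\times p$ design and $p=p_n<n$ grows with $n$. Let $\mathcal A$ be the support of $\beta_0$, let $p_0=|\mathcal A|\ge1$, and let $q=p-p_0$ be the number of noise variables.

The adaptive LASSO (Zou, 2006) can recover $\mathcal A$ if its tuning parameter is well chosen, and resampling is a popular way to make or avoid that choice. Bach (2008) intersected the supports of bootstrapped LASSO fits, with an error bound that vanishes only as the number of replications grows. Meinshausen and Bühlmann (2010) thresholded the selection frequencies of single variables. Shah and Samworth (2013) gave error bounds for that approach which hold for any number of sample splits, but which concern expected numbers of wrongly selected variables. Sun, Wang and Fang (2013) tuned by the agreement between half-samples, and proved consistency by first sending the number of splits to infinity.

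Liu and Rao (2017) proposed to count whole models, separately at each dimension, over $B$ bootstrap paths. Their argument is that the bootstrap probability of $\mathcal A$ tends to one, that the probability of an overfit model does not, and that frequencies approach probabilities as $B\to\infty$. It does not say how small the overfit probabilities are, so it gives no information about a fixed $B$. Yet $B$ multiplies the cost of the method. We ask how many bootstrap samples are needed.

*Example 1.* Let $X^TX=nI$ and let the errors be standard normal. When the signals are strong they enter each path first. The noise variables then enter path $i$ in decreasing order of
$$|Z_j|^\gamma\,|Z_j+W_j^i|, \tag{1.2}$$
where $Z_j$ is the standardized least squares coefficient and $W_j^i$ is its bootstrap error. Two paths share an overfit model when their orderings have a common initial set.

For two independent uniform orderings, a proper common initial set occurs with probability about $2/q$ (Comtet, 1972). This suggests that two paths might be enough. However, the orderings (1.2) are strongly dependent, since $Z_j$ appears both in the centre and in the weight. The difficulty of bootstrapping ranks among tied parameters is known from Hall and Miller (2009).

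Whether the dependence matters turns out to depend on $\gamma$. With $\gamma=1$ and $B=2$, the error probability of the MF procedure tends to zero. With $\gamma=2$ and $B=100$, it returns a model with $p-1$ variables with limiting probability at least $0.05$.

We treat general well-conditioned designs, for which paths are not nested and have no closed form. The main theorem says that, with probability tending to one, two bootstrap paths agree at $\mathcal A$ and do not agree again until almost every variable has entered. If $\gamma\le1$, they do not agree again before the full model. We know of no earlier consistency result for these procedures with bounded $B$.

Section 2 sets up the bootstrap paths. Section 3 recalls the MF procedure and locates the transition in the orthogonal design. Section 4 gives the general results for MF, and Section 5 those for WMF. Section 6 discusses their scope. The longer proofs are in Appendix A.

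## 2 Bootstrapping the adaptive LASSO path

Let $\tilde\beta$ be the least squares estimator and $\hat\sigma^2$ the usual unbiased variance estimator. For constants $\gamma>0$ and $\tau\ge0$, the adaptive weights are
$$\omega_j=\max\{|\tilde\beta_j|,\ \tau/\sqrt n\}^{-\gamma}. \tag{2.1}$$
The ordinary adaptive LASSO has $\tau=0$. When $\tau>0$ we call the weights *truncated*. Similar offsets have been used to avoid division by zero, for example by Zou and Zhang (2009).

A bootstrap response is $y^*=X\tilde\beta+\varepsilon^*$, with errors generated in one of two ways.

1. *Parametric bootstrap.* The $\varepsilon_i^*$ are i.i.d. $N(0,\hat\sigma^2)$.
2. *Residual bootstrap.* The $\varepsilon_i^*$ are drawn with replacement from the centred least squares residuals.

Write $P^*$ for probability conditional on $y$. The bootstrap path is
$$\hat\beta^*(\lambda)=\arg\min_\beta\ \|y^*-X\beta\|^2+2\lambda\sum_j\omega_j|\beta_j|,\qquad \lambda>0. \tag{2.2}$$
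As in the proofs of Liu and Rao (2017), the weights come from the original data. A model is *on the path* if it is the support of some $\hat\beta^*(\lambda)$.

A path can contain several models of size $r$, so a rule must name one of them as its candidate. The *first-step rule* takes the one occurring at the largest $\lambda$. The *last-step rule*, used by Liu and Rao, takes the one occurring at the smallest $\lambda$. All rules coincide for orthogonal designs. Our results hold for any measurable rule unless one is specified. A path with no model of size $r$ casts no vote at that dimension.

## 3 The MF procedure

Let $M_r^i$ be the candidate of size $r$ from the $i$th bootstrap path.

**Algorithm 1** (Liu and Rao, 2017).

1. Compute the paths of $B$ conditionally independent bootstrap samples.
2. For $1\le r\le p-1$, let $M_r$ be a most frequent model among $M_r^1,\dots,M_r^B$, and let $\mathrm{MF}_r$ be its count.
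3. Return $M_{r^*}$, where $r^*$ is the largest maximizer of $\mathrm{MF}_r$.

**Remark 1.** With $B=1$ the counts carry no information. With $B=2$ the algorithm returns the largest candidate, other than the full model, that the two paths share, provided there is one.

The orthogonal design shows where trouble can arise. At dimension $p-1$, a path omits the variable that minimizes (1.2). After rescaling, the smallest values of $|Z_j|$ resemble the points $\Gamma_1<\Gamma_2<\cdots$ of a unit-rate Poisson process on $(0,\infty)$. For these variables $Z_j+W_j^i\approx W_j^i$. This leads to the following limit problem.

**Lemma 1.** *Let $U_j^i$ be i.i.d. standard normal variables, independent of $(\Gamma_j)$. If $\gamma\le1$, then almost surely $\inf_j\Gamma_j^\gamma|U_j^i|$ is zero and is not attained. If $\gamma>1$, it is attained at a unique index, and the indices for $i=1,\dots,B$ coincide with probability*
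$$\phi_B(\gamma)=E\left[\frac1{E\big(\max_{i\le B}|U_i/U_i'|^{1/\gamma}\ \big|\ U_1,\dots,U_B\big)}\right]\ \ge\ \Big(1-\frac1\gamma\Big)B^{-1/\gamma}. \tag{3.1}$$
*Here $U_i,U_i'$ are independent standard normal variables.*

Thus for $\gamma>1$ a few very large weights, common to all bootstrap samples, decide which variable enters last. The next section shows that this is the only obstacle.

## 4 Asymptotic properties of the MF procedure

Let $G=X^TX/n$ and $\psi=\min_{j\in\mathcal A}|\beta_{0j}|$. We use the following conditions.

**(C1)** The eigenvalues of $G$ lie in $[d,D]$, for constants $0<d\le D<\infty$.

**(C2)** $q\to\infty$, $p/n\to0$, $p/(n\psi^2)\to0$ and $p_0\{\log p/(n\psi^2)\}^\gamma\to0$.

**(C3)** The errors are i.i.d. $N(0,\sigma^2)$, with $\sigma>0$ fixed.

**(C4)** If the residual bootstrap is used, $p=O(n^\varrho)$ for some $\varrho<1/2$.

No incoherence or irrepresentable condition is imposed.

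**Theorem 1.** *Suppose (C1)–(C4) hold.*

*1. For every $\gamma>0$ and $\tau\ge0$, $P(M_{p_0}^1=\mathcal A)\to1$. Moreover, there is $\nu>0$ such that, with $\mathcal D=\{r:p_0<r\le p-q^{1-\nu}\}$,*
$$\max_{M:\,|M|\in\mathcal D}P^*(M\text{ is on the path})\to0\quad\text{in probability}, \tag{4.1}$$
$$P\big(M_r^1=M_r^2\text{ for some }r\in\mathcal D\big)\to0. \tag{4.2}$$

*2. Suppose also that $\gamma\le1$ or $\tau>0$. For the residual bootstrap with $\gamma\le1/2$ or $\tau>0$, assume $\varrho<1/3$. Then (4.1) and (4.2) hold with $\mathcal D=\{r:p_0<r<p\}$.*

**Remark 2.** Conditions (A2)–(A3) of Liu and Rao (2017) require $p=n^\varrho$ with $\varrho<\gamma/(1+\gamma)$, and they imply $p\{p/(n\psi^2)\}^\gamma\to0$. So for $\gamma\le1$ and $\tau=0$, Theorem 1 covers their whole range of dimensions and signal strengths under either bootstrap, once the errors are normal and $q\to\infty$.

For $\gamma>1$, the dimensions omitted in part 1 cannot all be restored.

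**Theorem 2.** *Suppose (C1)–(C3) hold, $\gamma>1$, $\tau=0$, and $B$ is fixed. For the residual bootstrap, assume $p^4/n\to0$.*

*1. Under the first-step rule, $P(r^*=p-1)\to\phi_B(\gamma)$, whatever the design.*

*2. Under any rule, $\liminf P(r^*=p-1)>0$ if $\max_j\sum_l|(G^{-1})_{jl}|$ is bounded.*

Together the two theorems determine when a fixed $B$ is enough.

**Corollary 1.** *Fix $B\ge2$. Under the conditions of part 2 of Theorem 1, the MF procedure satisfies $P(M_{r^*}=\mathcal A)\to1$. With ordinary weights and the parametric bootstrap, it is consistent for all sequences satisfying (C1)–(C3) if and only if $\gamma\le1$.*

*Proof.* Apply Theorem 1 to each sample and each pair of samples. With probability tending to one, $M_{p_0}=\mathcal A$, $\mathrm{MF}_{p_0}=B$, and $\mathrm{MF}_r\le1$ for all $p_0<r<p$. On this event $r^*=p_0$. For $\gamma>1$, apply Theorem 2 to an orthogonal design. ∎

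**Remark 3.** The growth of $q$ is essential. Take an orthogonal design with fixed $\beta_0$ and fixed $q\ge2$. With probability tending to one, the candidate of size $p_0+1$ is one of $q$ models. By convexity, all $B$ samples agree on it with probability at least $q^{1-B}-o(1)$, and MF then overfits.

## 5 The WMF procedure

### 5.1 Method and asymptotic properties

Split the observations into a fixed number, at least two, of nonrandom folds $f$. Define
$$\mathrm{MCV}(M)=\frac1n\sum_f\|y_f-X_f\hat\beta_{-f,M}\|^2,$$
where $\hat\beta_{-f,M}$ is the least squares fit of model $M$ without fold $f$. Liu and Rao use a penalized fit here; the refit spares us a further tuning parameter. For a constant $c_w>0$, the WMF procedure returns the model $M_r$ that maximizes
$$\mathrm{WMF}_r=\mathrm{MF}_r\,\exp\{-\mathrm{MCV}(M_r)/(c_w\hat\sigma^2)\},\qquad1\le r\le p-1.$$
We need the folds to be well conditioned.

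**(C5)** The smallest eigenvalue of each $X_f^TX_f/n$ is bounded away from zero.

**Theorem 3.** *Suppose (C1)–(C5) hold. For every $\gamma>0$, every $\tau\ge0$ and every fixed $B\ge2$, the WMF procedure selects $\mathcal A$ with probability tending to one.*

The prediction weight was introduced to prevent underfitting, but it also has a second role. By Theorem 1, an overfit model can recur only if it contains almost all the noise variables, and cross-validation ranks such models below $\mathcal A$.

### 5.2 Computation

With $B=2$, both procedures need only two runs of the LARS algorithm (Efron et al., 2004). WMF also needs the cross-validation fits. Under the conditions of Corollary 1 these can be skipped, since it is enough to compare the two lists of candidates and keep their largest common model below dimension $p$.

## 6 Discussion

Conditioning on dimension makes the true model the last point of agreement between two bootstrap paths. The one exception lies at the far end of the path, when $\gamma>1$. Either truncation of the weights or prediction weighting removes its effect.

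These are asymptotic statements and not a recommendation to use $B=2$ in small samples. The bounds in the proof decay slowly, and only logarithmically in $q$ at $\gamma=1$. We have not treated non-normal errors, the paired bootstrap, weights recomputed in each resample, or the adaptive Elastic-Net. For $\gamma>1$, we also leave open the behaviour of MF under the last-step rule when $G^{-1}$ has unbounded absolute row sums.

## A Proofs

Rescaling $y$ and $\tau$, we take $\sigma=1$. Put $L=\sqrt{\log q}$. Positive constants $c,C$ do not depend on $n$ and may change from line to line. We take $n$ large, and "whp" means with probability tending to one. Absolute values, minima, products and positive parts of vectors are coordinatewise.

We use four known facts.

**(F1)** A centred Gaussian vector $\xi\in\mathbb R^k$ whose covariance has bounded operator norm satisfies $P(\|\xi\|^2>Ck)\le e^{-k}$.

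**(F2)** A $C$-Lipschitz function of a standard Gaussian vector has variance at most $C^2$. This is the Gaussian Poincaré inequality.

**(F3)** If a centred Gaussian vector $\xi$ has covariance $\Sigma\preceq t\,\mathrm{diag}(\Sigma)$, then $P(\xi_j\in E_j\text{ for all }j)\le\prod_jP(\xi_j\in E_j)^{1/t}$ for Borel sets $E_j$ (Chen, Dafnis and Paouris, 2015, Theorem 1(i)).

**(F4)** The expected squared 2-Wasserstein distance between $N(0,1)$ and the empirical law of $n$ independent draws from it is $O(\log\log n/n)$ (Bobkov and Ledoux, 2019).

**Proof of Lemma 1.** For each $i$, the values $\Gamma_j^\gamma|U_j^i|$ form a Poisson process whose mean number of points in $(0,t]$ is $t^{1/\gamma}E|U_1|^{-1/\gamma}$. This is finite exactly when $\gamma>1$, which gives the assertions about the infimum.

A point at $x$ with marks $U_1,\dots,U_B$ is beaten in some sample by a point at $x'$ with marks $U_i'$ exactly when $x'<x\max_i|U_i/U_i'|^{1/\gamma}$. By the Mecke formula, the probability of a common minimizer is
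$$E\int_0^\infty\exp\Big\{-x\,E\big(\max_i|U_i/U_i'|^{1/\gamma}\mid U\big)\Big\}dx=\phi_B(\gamma).$$
The ratios $U_i/U_i'$ are standard Cauchy, so
$$E\max_i|U_i/U_i'|^{1/\gamma}\le\int_0^\infty\min(1,Bt^{-\gamma})\,dt=\frac{\gamma}{\gamma-1}B^{1/\gamma}.$$
Jensen's inequality gives (3.1). ∎

For the next two lemmas, let $Q$ be a $k\times k$ symmetric matrix with eigenvalues in $[d,D]$. Given an input $u$ and thresholds $a_j>0$, define
$$b=\arg\min_x\Big\{\tfrac12x^TQx-u^Tx+\sum_ja_j|x_j|\Big\},\qquad g=u-Qb,\qquad v=b+g. \tag{A.1}$$
The KKT conditions say that $|g_j|\le a_j$, with $g_j=a_j\,\mathrm{sgn}(b_j)$ on the support $K$ of $b$. Equivalently, $b_j=\mathrm{sgn}(v_j)(|v_j|-a_j)_+$.

**Lemma 2.** *With $C$ depending only on $d$ and $D$:*

*(i) $b$ and $v$ are $C$-Lipschitz functions of $(u,a)$;*

*(ii) $D^{-1}\|(|u|-a)_+\|\le\|b\|\le d^{-1}\|(|u_K|-a_K)_+\|$;*

*(iii) $\|b-Q^{-1}u\|\le C\|\min(a,|Q^{-1}u|)\|$.*

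*Proof.* Strong convexity makes $b$ a $d^{-1}$-Lipschitz function of $u$. Write $g=az$ with $|z_j|\le1$. Then $b$ also solves the problem with thresholds $a'$ and input $u+(a'-a)z$. Since $v=b+u-Qb$, this proves (i).

For (ii), note that $(|u_j|-a_j)_+\le|(Qb)_j|$ and that $d\|b\|^2\le b^T(u-g)\le\sum_{j\in K}|b_j|(|u_j|-a_j)$.

For (iii), let $x=Q^{-1}u$ and $J=\{j:a_j<|x_j|\}$. Let $b^\circ=x$ and $g^\circ=a\,\mathrm{sgn}(x)$ on $J$, and let both vanish off $J$. Then $b^\circ$ is the solution for the input $Qb^\circ+g^\circ$, which lies within $D\|x_{J^c}\|+\|a_J\|$ of $u$. Apply (i) and use $\|b^\circ-x\|=\|x_{J^c}\|$. ∎

The next lemma is the main tool. It combines the explicit joint density of a LASSO estimator and its subgradient (Zhou, 2014) with a switching argument of Peierls type.

**Lemma 3.** *Let $u=\mu+\xi$, where $\mu$ is fixed, $\xi\sim N(0,s^2Q)$ and $s\in[1/2,2]$. Fix an index set $T$, intervals $I_j$ for $j\in T$, and numbers $t\ge1$ and $\alpha\in(0,1]$. Call $j\in T$ movable if $|\xi_j|\le t$, $|(Q^{-1}\xi)_j|\le t$, and $I_j\cap[v_j-t,v_j+t]$ has length at least $\alpha$. Then*
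$$P\big(v_j\notin I_j\text{ for all }j\in T,\text{ and at least }m\text{ indices are movable}\big)\le\exp(-m\alpha e^{-Ct^2}),$$
*where $C$ depends only on $d$ and $D$.*

*Proof.* The map $v\mapsto u=Qb+g$ is a piecewise affine bijection with Jacobian $\det Q_{KK}$. Hence $v$ has density
$$f(v)\propto\exp\{-\xi^TQ^{-1}\xi/(2s^2)\}\det Q_{KK}.$$
Let $J$ be a set of indices movable at $v$, and let $x$ be supported on $J$ with $|x_j|\le t$. When $v$ is replaced by $v+x$, the increments $\delta b$ and $\delta g$ are supported on $J$ and have entries bounded by $t$. Since $\delta u=Q\,\delta b+\delta g$,
$$|\xi^TQ^{-1}\delta u|=|\xi^T\delta b+(Q^{-1}\xi)^T\delta g|\le2t^2|J|,\qquad\delta u^TQ^{-1}\delta u\le Ct^2|J|.$$
Adding one index to $K$ multiplies $\det Q_{KK}$ by a number in $[d,D]$. Therefore $f(v+x)\ge e^{-C_1t^2|J|}f(v)$.

Let $E$ be the event in the statement, and let $E_J$ be the event that $\{j\in T:v_j\in I_j\}=J$. Put $\pi=\alpha e^{-C_1t^2}/(2t)\le1$. By translation invariance,
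$$P(E_J)=(2t)^{-|J|}\int_{[-t,t]^J}\int f(v+x)1_{E_J}(v+x)\,dv\,dx\ \ge\ \pi^{|J|}P(E,\text{ all }j\in J\text{ movable}).$$
The events $E_J$ are disjoint. Summing over $J\subset T$ gives $1\ge(1+\pi)^mP(E)\ge e^{m\pi/2}P(E)$. ∎

We now remove the signal variables from the problem. Let $\mathcal N=\mathcal A^c$ and
$$S=G_{\mathcal{NN}}-G_{\mathcal{NA}}G_{\mathcal{AA}}^{-1}G_{\mathcal{AN}},\qquad H=S^{-1}=(G^{-1})_{\mathcal{NN}}.$$
The eigenvalues of $S$ lie in $[d,D]$. Put
$$Z=\sqrt n\,\tilde\beta_{\mathcal N}\sim N(0,H),\qquad R=SZ,\qquad w(z)=\max(|z|,\tau)^\gamma.$$
After rescaling $\lambda$ we may take $\omega_j=1/w(\sqrt n\tilde\beta_j)$. Without a subscript, $\omega$ means $\omega_{\mathcal N}$.

Let $s=\hat\sigma$ for the parametric bootstrap and $s=1$ for the residual bootstrap. In both cases $s$ is independent of $\tilde\beta$ and lies in $[1/2,2]$ whp. Gaussian calculations below are conditional on such a value of $s$.

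Call a sequence $\eta=\eta_n\in(0,1]$ *admissible* if $p(p+\log\log n)/(n\eta^2)\to0$. For the parametric bootstrap, call every such sequence admissible.

**Lemma 4.** *Suppose (C1)–(C3) hold and $\eta$ is admissible. There are a constant $C_0$, a vector $h$ depending only on $y$, and random vectors $W$, $V=SW$ and $e$, with $W\sim N(0,s^2H)$ under $P^*$, such that the following hold whp.*

*(a) $\|e\|\le\eta$ and $\|h\|=o(L^{-\gamma})$. All entries of $Z,R,W,V$ are at most $C_0L$ in absolute value. For $j\in\mathcal N$, $(C_0L)^{-\gamma}\le\omega_j\le q^{2\gamma}$.*

*(b) Let $\Lambda=6(C_0L)^{1+\gamma}$. For $\lambda\ge\Lambda$ the bootstrap support is contained in $\mathcal A$. For $\lambda\le\Lambda$ it equals $\mathcal A\cup K(\lambda)$, where $K(\lambda)$ is the support of the solution $b(\lambda)$ of (A.1) with*
$$Q=S,\qquad a=\lambda\omega,\qquad u=R+V+\lambda h+e. \tag{A.2}$$

*Proof.* For the parametric bootstrap, let $W=(G^{-1}X^T\varepsilon^*)_{\mathcal N}/\sqrt n$ and $e=0$.

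For the residual bootstrap we use the coupling of Bickel and Freedman (1983). The centred residual vector differs from $\varepsilon$ by a vector of expected squared norm at most $p+1$. By (F4), we can therefore draw conditionally i.i.d. pairs $(\varepsilon_i^*,\varepsilon_i^\circ)$ with $\varepsilon_i^\circ\sim N(0,1)$ under $P^*$ and
$$E(\varepsilon_i^*-\varepsilon_i^\circ)^2\le C(p+\log\log n)/n.$$
Define $W$ from $\varepsilon^\circ$, and put $e=S\{G^{-1}X^T(\varepsilon^*-\varepsilon^\circ)\}_{\mathcal N}/\sqrt n$. The differences are conditionally independent and centred, so $E\|e\|^2\le Cp(p+\log\log n)/n=o(\eta^2)$.

The bounds on entries follow from Gaussian tails. The upper bound on $\omega_j$ follows from $P(\min_j|Z_j|<q^{-2})\le C/q$.

Let $b_0=\sqrt n\beta_0$, and let $z^*$ be $\sqrt n$ times the bootstrap least squares estimator. Both $\|\sqrt n\tilde\beta-b_0\|$ and $\|z^*-b_0\|$ are $O_P(\sqrt p)=o_P(\sqrt n\psi)$. By (C2), whp
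$$\|\omega_{\mathcal A}\|\le\sqrt{p_0}\,(\sqrt n\psi/2)^{-\gamma}=o(L^{-\gamma}).$$
The scaled solution $\bar b=\sqrt n\hat\beta^*(\lambda)$ satisfies $G(z^*-\bar b)=\bar g$, where $\bar g$ is the penalty subgradient. Eliminating the block $\mathcal A$ shows that $\bar b_{\mathcal N}$ solves (A.1) with $Q=S$, $a=\lambda\omega$ and input
$$R+V+e+G_{\mathcal{NA}}G_{\mathcal{AA}}^{-1}\bar g_{\mathcal A}.$$
The last term has norm $o(\lambda L^{-\gamma})$. For $\lambda\ge\Lambda$ every entry of the input is below its threshold, so $\bar b_{\mathcal N}=0$.

Finally, $b_0$ solves the full problem with input $Gb_0+\lambda(\omega_{\mathcal A}\,\mathrm{sgn}\,\beta_{0\mathcal A},0)$. For $\lambda\le\Lambda$, Lemma 2(i) gives
$$\|\bar b-b_0\|\le C(\|z^*-b_0\|+\Lambda\|\omega_{\mathcal A}\|)<\sqrt n\psi.$$
So $\bar b_{\mathcal A}$ has the signs of $\beta_{0\mathcal A}$. This proves (A.2) with $h=G_{\mathcal{NA}}G_{\mathcal{AA}}^{-1}(\omega_{\mathcal A}\,\mathrm{sgn}\,\beta_{0\mathcal A})$. ∎

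We record some consequences that hold on the event of Lemma 4, for all $\lambda\le\Lambda$. Since $|h_j|=o(\omega_j)$ uniformly in $j$,
$$(|u_j|-\lambda\omega_j)_+\le|R_j+V_j|+|e_j|\le CL. \tag{A.3}$$
Parts (ii) and (iii) of Lemma 2 then give
$$\|(|u|-\lambda\omega)_+\|^2\le CL^2|K(\lambda)|, \tag{A.4}$$
$$\|b-Z-W\|\le C\{\|\min(\lambda\omega,L)\|+\eta\}. \tag{A.5}$$
The identity $b=Z+W+H(\lambda h+e-g)$ gives
$$|b_j+H_{jj}g_j-Z_j-W_j|\le\lambda\sum_{l\ne j}|H_{jl}|\omega_l+C(\lambda\|h\|+\eta). \tag{A.6}$$
Here $|b_j+H_{jj}g_j|>H_{jj}\lambda\omega_j$ if and only if $b_j\ne0$.

**Proof of Theorem 1.** Fix $\kappa\in(0,1/10)$ so small that $\eta=q^{-\kappa}$ is admissible. When proving part 2 with $\gamma\le1/2$ or $\tau>0$, take instead an admissible $\eta=q^{-1/2-\kappa}$. The conditions on $\varrho$ allow these choices. In either case put $\lambda_2=q^{\kappa/2}\eta$.

By Lemma 4(b), whp $\mathcal A$ is on the path and is its only model of size $p_0$. This proves the first assertion.

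Let $\mathcal G$ be the event of Lemma 4, intersected with the further whp events named below. It is enough to show that
$$\sum_{k:\ p_0+k\in\mathcal D}\ \max_{|K|=k}P^*\big(\mathcal G,\ K(\lambda)=K\text{ for some }\lambda\le\Lambda\big)\to0. \tag{A.7}$$
Indeed, (4.1) follows by adding $P^*(\mathcal G^c)$. For (4.2), condition on the first bootstrap sample, which has at most one candidate at each dimension, and apply (A.7) to the second.

We prove (A.7) separately on a bounded number of ranges of $\lambda$. A bound is *negligible* if it is smaller than every negative power of $q$.

*Step 1: two bounds for a fixed $K$.* Cover a given range of $\lambda$ by a grid of mesh $q^{-2\gamma-3}$, which has at most $q^C$ points. Replace $\lambda$ by the nearest grid point $\lambda'$, and replace $e$ by $0$. This changes each threshold by at most $\eta$. By Lemma 2(i), it changes $v$ to a vector $v'$ with $\|v'-v\|\le C\eta$. The new input is Gaussian under $P^*$, so Lemma 3 applies to $v'$.

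Let $\lambda_0\ge\lambda_2$, $t\ge1$ and $\alpha=\min\{1,\lambda_0(C_0L)^{-\gamma}\}$, so that $\eta=o(\alpha)$. We claim that, for $|K|=k$,
$$P^*\big(\mathcal G,\ K(\lambda)=K\text{ and }\|b(\lambda)\|\le t\sqrt k\text{ for some }\lambda\in[\lambda_0,\Lambda]\big)\le q^C\exp(-k\alpha e^{-Ct^2}). \tag{A.8}$$
On this event $b_K$ solves the problem restricted to $K$, with $Q=S_{KK}$ and $\xi=V_K$. All its coordinates are nonzero, and at least $3k/4$ of them are at most $2t$ in absolute value.

Make the replacement above in the restricted problem. Every $v_j'$ lies outside
$$I_j=\{x:|x|\le\lambda'\omega_j-\alpha/2\},$$
an interval of length at least $\alpha$. At least $3k/4$ of the $v_j'$ lie within $2t+2$ of $I_j$. By (F1), except with probability $2e^{-k}$, at least $3k/4$ indices have $|\xi_j|+|(Q^{-1}\xi)_j|\le C$. Thus $k/2$ indices are movable with parameter $Ct$. Lemma 3 and a union bound over the grid give (A.8).

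For the second bound, let $m=q-k\ge1$. If $K(\lambda)=K$ and $\|b-Z-W\|\le\Delta$, then $\|(Z+W)_{\mathcal N\setminus K}\|\le\Delta$. The density of $W_{\mathcal N\setminus K}$ is at most $C^m$. Multiplying by the volume of a ball gives
$$P^*\big(\mathcal G,\ K(\lambda)=K\text{ and }\|b(\lambda)-Z-W\|\le\Delta\text{ for some }\lambda\big)\le(C\Delta/\sqrt m)^m. \tag{A.9}$$

*Step 2: the middle of the path.* Let $F(\ell)$ be the Euclidean distance from $(Z,R,V)$ to the closed set
$$\{(z,r,x)\in\mathbb R^{3q}:w(z_j)|r_j+x_j|\le\ell\text{ for all }j\}.$$
Its square is a sum of $q$ squared distances in $\mathbb R^3$. By moving only $V$, and by (F2),
$$F(\ell)\le\|(|R+V|-\ell\omega)_+\|,\qquad\mathrm{Var}\,F(\ell)\le C. \tag{A.10}$$
In particular, $F(\ell)^2\ge EF(\ell)^2/2$ whp whenever $EF(\ell)^2\to\infty$.

Fix a small $\delta_0>0$. Gaussian tails and Markov's inequality give $\delta_1\in(0,1/10)$ such that whp
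$$\|(|R+V|-\delta_0L)_+\|^2\le q^{1-\delta_1}.$$
For a constant $c_1>0$, put $\lambda_1=(c_1L)^{1+\gamma}/2$. With probability at least $q^{-Cc_1^2}$, both $|Z_j|$ and $|R_j+V_j|$ exceed $2c_1L$. Coordinate $j$ then contributes at least one to $F(2\lambda_1)^2$. We can therefore fix $c_1$ so small that $F(2\lambda_1)^2\ge q^{1-\delta_1/2}$ whp.

For $\lambda\le\lambda_1$ we have $|u_j|-\lambda\omega_j\ge|R_j+V_j|-2\lambda_1\omega_j$. So (A.4) and (A.10) imply that $k=|K(\lambda)|\ge q^{1-\delta_1}$. By (A.3) and Lemma 2(ii),
$$\|b(\lambda)\|\le d^{-1}\big(\delta_0L\sqrt k+q^{(1-\delta_1)/2}+\eta\big)\le2d^{-1}\delta_0L\sqrt k.$$
Apply (A.8) with $\lambda_0=\lambda_2$, for which $\alpha\ge q^{-2/3}$. The resulting bound is
$$q^C\exp\big(-q^{1/3-\delta_1-C\delta_0^2}\big),$$
where $C$ does not depend on $\delta_0$. It is negligible if $\delta_0$ was chosen small enough. This settles the range $[\lambda_2,\lambda_1]$.

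*Step 3: the start of the overfit path.* For $\ell\in[\lambda_1/2,\Lambda]$, let $N(\ell)$ count the indices $j$ such that
$$w(Z_j)|R_j|>\ell,\qquad|Z_j|\le C_0L,\qquad|R_j|\le C_0L. \tag{A.11}$$
We first show that the bootstrap creates many more large scores than the data contain. Precisely, there are constants $\delta_2,c_2>0$ such that, for each deterministic such $\ell$,
$$F((1+\delta_2)\ell)^2\ge q^{c_2}N(\ell)\quad\text{whp}. \tag{A.12}$$

Write $(Z_j,R_j)$ as a bounded linear image of a standard normal vector $\zeta\in\mathbb R^2$. Let $E_j$ be the set of $\zeta$ satisfying (A.11). On $E_j$, each of $|Z_j|$, $|R_j|$ and $\|\zeta\|$ is at least $cL$. For a small constant $\theta>0$, a change of variables therefore gives
$$P\big(\zeta\in(1-\theta^{3/2})E_j\big)\ge\tfrac14q^{c\theta^{3/2}}P(\zeta\in E_j).$$
Given $\zeta$, with probability at least $q^{-C\theta^2}$, the variable $V_j$ has the sign of $R_j$ and $|V_j|\ge\theta L$. When both events occur, every $(z,r,x)$ within distance one of $(Z_j,R_j,V_j)$ satisfies
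$$w(z)|r+x|\ge(1-\theta^{3/2})^{1+\gamma}(1+\theta/C_0)(1-o(1))\,\ell.$$
For small $\theta$, the right side exceeds $(1+\delta_2)\ell$ for some $\delta_2>0$, and also $c\theta^{3/2}>C\theta^2$. Summing over $j$ gives
$$EF((1+\delta_2)\ell)^2\ge q^{3c_2}EN(\ell)$$
for some $c_2>0$. If $EN(\ell)\le q^{-c_2}$, then $N(\ell)=0$ whp. Otherwise $EF^2\ge q^{2c_2}$, so whp $F^2\ge EF^2/2$ and $N(\ell)\le q^{c_2}EN(\ell)$. This proves (A.12).

Choose $\delta\in(0,1/2)$ with $(1+\delta)^2/(1-\delta)\le1+\delta_2$. Include in $\mathcal G$ the events (A.12) for the boundedly many levels $\ell=(\lambda_1/2)(1+\delta)^i\le\Lambda$, $i\ge0$.

Given $\lambda\in[\lambda_1,\Lambda]$, take the level with $\ell\le(1-\delta)\lambda<(1+\delta)\ell$. Then $(1+\delta_2)\ell\ge(1+\delta)\lambda$. In this range $\lambda\omega_j\ge cL$ and $|\lambda h_j+e_j|=o(\lambda\omega_j)$. Hence (A.4), (A.10) and (A.12) give
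$$N(\ell)\le CL^2q^{-c_2}k,\qquad k=|K(\lambda)|.$$
Every index not counted by $N(\ell)$ satisfies
$$|u_j|-\lambda\omega_j\le|V_j|-\delta\lambda\omega_j/2. \tag{A.13}$$

Suppose $k\ge L^3$. By Lemma 2(ii), (A.3) and (A.13),
$$\|b\|^2\le C\{L^2N(\ell)+\|V_K\|^2\}\le C(k+\|V_K\|^2).$$
For a fixed $K$, (F1) and (A.8), with $\alpha=1$ and $t=C$, bound the probability by $q^Ce^{-ck}$. This is negligible.

Suppose $1\le k<L^3$. Then $N(\ell)=0$. By Lemma 2(ii) and (A.13), some $j\in K$ has $|V_j|\ge cL$. This has $P^*$-probability at most $2kq^{-c}$, and the sum over $k<L^3$ tends to zero. This settles the range $[\lambda_1,\Lambda]$.

*Step 4: the end of the path, first cases.* It remains to treat $\lambda\le\lambda_2$. Splitting according to whether $\omega_j\le\lambda_2^{-1/2}$ gives
$$E\|\min(\lambda_2\omega,L)\|^2\le q\big(\lambda_2+CL^2\lambda_2^{1/(2\gamma)}\big)\le q^{1-3\nu}$$
for some $\nu\in(0,1/3)$. By (A.5), whp $\|b-Z-W\|^2\le q^{1-2\nu}$ for all $\lambda\le\lambda_2$. The bound (A.9) is then negligible for $m\ge q^{1-\nu}$. This proves part 1.

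For part 2, suppose first that $\gamma\le1/2$ or $\tau>0$. Then $E\min(\omega_j^2,q^{4\gamma})\le CL^2$, so $\|\omega\|^2\le qL^3$ whp. Here $\lambda_2=q^{-1/2-\kappa/2}$. By (A.5), we can use (A.9) with some $\Delta\to0$, and the sum over $m\ge1$ tends to zero.

*Step 5: the case $1/2<\gamma\le1$, $\tau=0$.* Now $\lambda_2=q^{-\kappa/2}$. Whp, for all $x\in[L^4/q,1]$,
$$\#\{j:|Z_j|\le x\}\le Cqx,\qquad\#\{j:x/2<|Z_j|\le x\}\ge cqx,\qquad\|\omega\|\le q^\gamma\sqrt L. \tag{A.14}$$
To prove the counts, write $Z=Z'+D^{-1/2}Z''$, where $Z''$ is standard normal and independent of the Gaussian vector $Z'$. Whp at least half of the $|Z_j'|$ are at most $C$. Given $Z'$, the $Z_j$ are independent with bounded densities, and half of these densities are bounded below on $[-1,1]$. Apply Chernoff's inequality on a geometric grid of ratio $\sqrt2$, which has $O(\log q)$ points.

For the last bound in (A.14), note that $P(\min_j|Z_j|<z/q)\le Cz$ and
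$$E\sum_j\omega_j^21\{|Z_j|\ge z/q\}\le Cz^{1-2\gamma}q^{2\gamma}.$$
Thus $\|\omega\|=O_P(q^\gamma)$.

Put $\lambda_3=\lambda_2^{1-\gamma}(L^4/q)^\gamma$. For a grid point $\lambda'\in[\lambda_3,\lambda_2]$, set
$$x=(\lambda'/\lambda_2)^{1/\gamma},\qquad T=\{j:x/2<|Z_j|\le x\}.$$
Then $\lambda_2qx\ge L^4$, $|T|\ge cqx$, and $\lambda_2\le\lambda'\omega_j\le2\lambda_2$ on $T$. Splitting at $|Z_j|=\lambda_2x$ and summing (A.14) over dyadic shells gives
$$\|\min(\lambda'\omega,L)\|^2\le CL^2q\lambda_2x+C\lambda'^2q(\lambda_2x)^{1-2\gamma}\le CL^2\lambda_2qx=o(|T|).$$
So (A.5) implies $|v_j'|\le|W_j|+C$ for all but $o(|T|)$ indices in $T$.

Apply Lemma 3 with $Q=S$, so that $\xi=V$ and $Q^{-1}\xi=W$. Take $I_j=[0,\lambda_2/2]$ for $j\in T\cap K$ and $I_j=[3\lambda_2,4\lambda_2]$ for $j\in T\setminus K$. Since $\eta=o(\lambda_2)$, the equality $K(\lambda)=K$ forces $v_j'\notin I_j$ throughout $T$. By (F1), except with probability $2e^{-|T|}$, half of $T$ is movable with $t=C$ and $\alpha=\lambda_2/2$. Summing over the grid gives the negligible bound $q^Ce^{-cL^4}$. This settles the range $[\lambda_3,\lambda_2]$.

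If $\gamma<1$, then $\lambda_3\|\omega\|\to0$ by (A.14). The range $\lambda\le\lambda_3$ follows from (A.5) and (A.9), as in Step 4.

*Step 6: the critical case $\gamma=1$, $\tau=0$.* Here $\lambda_3=L^4/q$. For $\lambda\le1/(qL)$, use (A.9) with $\Delta=CL^{-1/2}$. For $1/(qL)\le\lambda\le\lambda_3$, using it with $\Delta=CL^{9/2}$ disposes of all $m\ge L^{10}$. Fewer than $L^{10}$ dimensions remain.

Let $J=\{j:L^4/q<|Z_j|\le q^{-1+\kappa/2}\}$. It contains at least $c\log q$ dyadic shells, so (A.14) gives $\sum_{j\in J}\omega_j\ge cqL^2$. Each pair $(Z_j,Z_l)$ has density at most $Ce^{-cz_l^2}$, and $\sum_l|H_{jl}|\le C\sqrt q$. Hence
$$E\sum_{j\in J}\sum_{l\ne j}|H_{jl}|\min(\omega_l,q^2)\le Cq^{1/2+\kappa/2}L^2.$$
So whp $\sum_{l\ne j}|H_{jl}|\omega_l\le q^{2/3}$ for all $j\in J$. For these indices $\omega_j\ge q^{1-\kappa/2}$ and $q^{-\kappa/2}/L\le\lambda\omega_j\le1$. The right side of (A.6) is therefore $o(\lambda\omega_j)$.

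Cover the remaining range by $O(\log L)$ intervals $[\lambda_0,2\lambda_0]$. Suppose $K(\lambda)=K$ in one of them. By (A.6), $Z_j+W_j$ must avoid
$$[0,\lambda_0\omega_j/(3D)]\ \text{ if }j\in J\cap K,\qquad[5\lambda_0\omega_j/d,\ 6\lambda_0\omega_j/d]\ \text{ if }j\in J\setminus K.$$
Each interval has $P^*$-probability at least $c\lambda_0\omega_j$. By (F3) with $t=D/d$, they are all avoided with probability at most $\exp(-c\lambda_0qL^2)\le e^{-cL}$. The total contribution to (A.7) is $O(L^{10}e^{-cL}\log L)$, which tends to zero. ∎

**Proof of Theorem 2.** Apply Lemma 4 with an admissible $\eta=o(1/q)$, and work on its event for each of the $B$ samples. There $\mathrm{MF}_{p_0}=B$. So $r^*=p-1$ exactly when all $B$ candidates of size $p-1$ agree.

*Part 1.* Put
$$\vartheta=\sqrt{2/\pi}\sum_jH_{jj}^{1/(2\gamma)-1/2}\asymp q,\qquad\hat\Gamma_j=\vartheta H_{jj}^{-1/(2\gamma)}|Z_j|,\qquad\hat U_j^i=\frac{W_j^i}{s\sqrt{H_{jj}}}.$$
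The points $\hat\Gamma_j$ with marks $(\hat U_j^i)_{i\le B}$ converge in law to the marked Poisson process of Lemma 1. To see this, note that the marks are independent of $Z$ and that $\sum_jP(\hat\Gamma_j\le x)\to x$. For fixed $k$, any $k$ distinct points all lie in $[0,x]$ with probability $O(q^{-k})$. Each row of $H$ has at most $C\sqrt q$ entries exceeding $q^{-1/4}$ in absolute value. So all but $o(q^k)$ of the $k$-tuples have uniformly vanishing correlations. The factorial moments of the counts in finite unions of boxes therefore converge to the Poisson ones.

Fix $x>0$. Call $j$ *heavy* if $\hat\Gamma_j\le x$, and *light* otherwise. Since $\gamma>1$,
$$E\sum_{j\text{ light}}\omega_j\le Cq^\gamma x^{1-\gamma},\qquad\max_{j\text{ heavy}}\sum_{l\ne j}|H_{jl}|\omega_l=o_P(q^\gamma). \tag{A.15}$$
The first bound is a direct integration. For the second, discard the event $\min_l|Z_l|<z/q$, which has probability at most $Cz$. On its complement, the sum over heavy $j$ has expectation at most $Cx\sqrt q\,(q/z)^{\gamma-1}=o(q^\gamma)$.

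Consider one path. Write $\lambda=st\vartheta^{-\gamma}$ and $t_j=\hat\Gamma_j^\gamma|\hat U_j|$, so that $|W_j|/(H_{jj}\lambda\omega_j)=t_j/t$. For heavy indices, $Z_j=O(1/q)$, and the smallest $|\hat U_j|$ is bounded away from zero in probability. By (A.6) and (A.15), there is $\delta_n\to0$ such that whp, for all heavy $j$ and all $\lambda\le\Lambda$,
$$b_j\ne0\ \text{ if }t<(1-\delta_n)t_j,\qquad b_j=0\ \text{ if }t>(1+\delta_n)t_j. \tag{A.16}$$

For any $j$, we have $b_j=0$ exactly when $|u_j-S_{j,-j}b^{(-j)}|\le\lambda\omega_j$, where $b^{(-j)}$ solves the problem with $j$ deleted. This solution is a Lipschitz function of $u_{-j}$. Also, $V_j$ has bounded conditional density given $V_{-j}$. Hence
$$P^*(b_j=0,\ \|e\|\le\eta)\le C(\lambda\omega_j+\eta).$$
By (A.15), at a fixed $t$ some light coordinate vanishes with probability at most $Ctx^{1-\gamma}+o(1)$.

Now fix $\delta>0$. Choose a finite set of values of $t$ such that, with probability at least $1-\delta$, one of them lies strictly between the two smallest values of $\Gamma_j^\gamma|U_j|$ in the limit process. Then choose $x$ so large that, with probability at least $1-\delta$, these two values come from points in $[0,x]$. Enlarge $x$ so that the bounds $Ctx^{1-\gamma}$ sum to at most $\delta$ over the finite set.

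With probability at least $1-3\delta-o(1)$, the path then has exactly one zero coordinate at one of the chosen values of $t$, namely the heavy index that minimizes $t_j$. By (A.16) and Lemma 4(b), this coordinate is zero at every larger $\lambda$. So the first-step candidate of size $p-1$ omits exactly this index. Apply this to all $B$ paths, use Lemma 1, and let $\delta\to0$.

*Part 2.* Let $j_1$ minimize $\hat\Gamma_j$. By the Poisson limit and (A.15), $\sum_{l\ne j_1}(\hat\Gamma_{j_1}/\hat\Gamma_l)^\gamma$ converges in law to $\sum_{l\ge2}(\Gamma_1/\Gamma_l)^\gamma$. Given the other points, $\Gamma_1$ is uniform on $(0,\Gamma_2)$, so this limit is arbitrarily small with positive probability. Therefore the event
$$|Z_{j_1}|\le1,\qquad\sum_{l\ne j_1}\omega_l\le\frac d{4D}\,\omega_{j_1}$$
has probability bounded away from zero. Condition on data in this event.

For a small $\delta>0$, put $\lambda_0=4D\delta/\omega_{j_1}$. With $P^*$-probability at least $c\delta$, we have $|Z_{j_1}+W_{j_1}|\le\delta$. Then (A.6) forces $b_{j_1}=0$ for all $\lambda\in[\lambda_0,\Lambda]$. Another coordinate $j$ can vanish at some $\lambda\le\lambda_0$ only if
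$$|Z_j+W_j|\le2\lambda_0\sum_l|H_{jl}|\omega_l+C\eta.$$
The absolute column sums of $H$ are bounded. So, given $W_{j_1}$, the probabilities of these events sum to at most
$$C\lambda_0\sum_l\omega_l+Cq\eta\le C\delta+o(1).$$
Fix $\delta$ so that this is below $1/2$. With probability at least $c\delta/2$, the model omitting $j_1$ is on the path and is its only model of size $p-1$. Conditional independence of the $B$ samples completes the proof. ∎

**Proof of Theorem 3.** Put
$$G_f=X_f^TX_f/n,\qquad\zeta_f=X_f^T\varepsilon_f/\sqrt n,\qquad x_f(M)=\sqrt n(\hat\beta_{-f,M}-\beta_0).$$
Then
$$\Psi(M):=n\,\mathrm{MCV}(M)-\|\varepsilon\|^2=\sum_f\big\{x_f^TG_fx_f-2x_f^T\zeta_f\big\}.$$
By (C5), simultaneously for all $M$,
$$\Psi(M)\ge c\sum_f\|x_f(M)\|^2-C\sum_f\|\zeta_f\|^2.$$
Both $\sum_f\|\zeta_f\|^2$ and $\Psi(\mathcal A)$ are $O_P(p)$. Consequently
$$\min_M\mathrm{MCV}(M)\ge\mathrm{MCV}(\mathcal A)-o_P(1). \tag{A.17}$$
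If $M\not\supset\mathcal A$, then $\|x_f(M)\|^2\ge n\psi^2$. By (C2), whp every such model has $\mathrm{MCV}(M)>\mathrm{MCV}(\mathcal A)$.

Next let $M\supset\mathcal A$ omit $m$ variables, and let $\mathcal F$ be the full model. Write $P_f(M)$ for the inverse of $(G-G_f)_{MM}$, padded with zeros. Then $x_f(M)=P_f(M)\sum_{f'\ne f}\zeta_{f'}$, and $P_f(\mathcal F)-P_f(M)$ is positive semidefinite of rank $m$. Thus
$$\Psi(\mathcal F)-\Psi(M)=\sum_f\{x_f(\mathcal F)-x_f(M)\}^T\big[G_f\{x_f(\mathcal F)+x_f(M)\}-2\zeta_f\big]$$
is a quadratic form in $\varepsilon$ of rank at most $Cm$ and bounded operator norm.

For $M=\mathcal A$, this form has variance $O(q)$. Since $x_f$ and $\zeta_f$ are independent, its mean is
$$\sum_f\mathrm{tr}\big[G_f\{P_f(\mathcal F)-P_f(\mathcal A)\}\big]\ge cq.$$
Hence $\Psi(\mathcal F)-\Psi(\mathcal A)\ge cq/2$ whp.

For general $m\ge1$, chi-squared tails give $|\Psi(\mathcal F)-\Psi(M)|\le Cm\log q$ except with probability $q^{-2m}$. There are at most $q^m$ such models. By a union bound, whp every $M\supset\mathcal A$ with $m\le q^{1-\nu}$ has $\mathrm{MCV}(M)>\mathrm{MCV}(\mathcal A)$.

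Finally, by Theorem 1 and Lemma 4, whp $M_{p_0}=\mathcal A$, $\mathrm{MF}_{p_0}=B$, and all larger candidates contain $\mathcal A$. For $r<p_0$ or $r>p-q^{1-\nu}$, the count is at most $B$ and the prediction weight is strictly smaller than at $p_0$. For all other $r\ne p_0$, the count is at most one by (4.2). By (A.17), uniformly over those dimensions,
$$\mathrm{WMF}_r/\mathrm{WMF}_{p_0}\le\{1+o_P(1)\}/B.$$
Since $B\ge2$, whp $p_0$ is the unique maximizer. ∎
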